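\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mthm}{Main theorem: Bounds on the second eigenvalue of a mixture}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\Span}{span}

\title[The second eigenvalue for a mixture]{On the second eigenvalue of the kernel operator of a mixture distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaidashev, Pihlstr\"om and Ryner estimated the second eigenvalue of the kernel operator of a two-component mixture from above and from below. We prove stronger estimates in a few lines, with one test function for each. Their printed statement omits a term and a factor that occur in their own proof, and we show that it is false in that form. Our estimates imply the corrected statement without further hypotheses, and the printed one under explicit conditions which hold in their numerical example.
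\end{abstract}
\maketitle

\tableofcontents

Spectral methods of clustering look for the structure of a data set in the leading eigenvectors of a similarity matrix. When the matrix is iterated, the gap between its two largest eigenvalues determines how fast the leading eigenvector takes over. For a large sample from a distribution $P$, the eigenvalues of the normalized matrix approximate those of an integral operator $K_P$. One therefore wants to estimate the spectrum of $K_P$ for a mixture $P=\pi_1P^1+\pi_2P^2$ in terms of the components.

Shi, Belkin and Yu \cite{SBY} did this for the top eigenvalue, and described informally what happens to the following ones when the components are well separated. Related questions are studied in \cite{SWY} for the normalized Laplacian and in \cite{CD} in high dimension. Explicit bounds on the second eigenvalue are the main theorem of Gaidashev, Pihlstr\"om and Ryner \cite{GPR}. Their proof, the only one known to us, compares the top eigenfunctions of $K_P$ and $K_{P^1}$, and follows the difference through several pages of estimates.

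In this paper we show that the eigenfunctions need not be compared. A two-dimensional space of functions contains a unit vector satisfying any one homogeneous linear condition. The test functions can therefore be made \emph{exactly} orthogonal to the relevant eigenfunction, and the error terms of \cite{GPR} never arise. This dimension count is the classical device of Courant, Fischer and Weyl. The whole proof is in Section~\ref{sec:main}.

The theorem of \cite{GPR} cannot be proved word for word: both of its inequalities fail as printed, even for Gaussian components (Section~\ref{sec:counter}). What we prove implies that theorem once the omitted term and factor are put back. In the example of \cite{GPR}, it replaces the interval $(0.18,0.33)$ by one of length less than $10^{-28}$ (Section~\ref{sec:example}).

\section{Preliminaries}

Throughout, $P=\pi_1P^1+\pi_2P^2$, where $\pi_1,\pi_2>0$, $\pi_1+\pi_2=1$, and $P^1,P^2$ are probability distributions on $\RR^l$. So that second eigenvalues exist, neither component is a point mass. We write $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ for the inner product and the norm of the real space $L^2_Q$. Thus
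\begin{equation}\label{norm}
\|f\|_P^2=\pi_1\|f\|_{P^1}^2+\pi_2\|f\|_{P^2}^2 .
\end{equation}

\subsection{Kernel operators and their eigenvalues}

\begin{definition}[Kernel operator]
Let $K(x,z)$ be a real symmetric function with $\|K\|_{P\times P}<\infty$. For $Q=P,P^1,P^2$, the \emph{kernel operator} on $L^2_Q$ is
\[
K_Qf(x)=\int K(x,z)f(z)\,dQ(z).
\]
We assume that $K$ is \emph{positive semi-definite}, in the sense that $\langle K_Qf,f\rangle_Q\ge0$ for all $f\in L^2_Q$ and all three $Q$.
\end{definition}

The operator $K_Q$ is compact and self-adjoint. Let $\tau_0\ge\tau_1\ge\dots\ge0$ be its eigenvalues, repeated with multiplicity, and $\psi_0,\psi_1,\dots$ orthonormal eigenfunctions. By the spectral theorem,
\begin{align}
\langle K_Qf,f\rangle_Q&\ge\tau_k\|f\|_Q^2
 &&\text{if } f\in\Span(\psi_0,\dots,\psi_k),\label{span}\\
\langle K_Qf,f\rangle_Q&\le\tau_k\|f\|_Q^2
 &&\text{if } \langle f,\psi_i\rangle_Q=0\text{ for all } i<k.\label{perp}
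\end{align}
As in \cite{GPR}, the pairs $(\tau_k,\psi_k)$ for $Q=P,P^1,P^2$ are called $(\lambda_k,\phi_k)$, $(\gamma_k,\phi^1_k)$ and $(\nu_k,\phi_k^2)$.

\subsection{Mixture distributions}

The overlap of the components is measured by
\[
r=\sqrt{\pi_1\pi_2}\,\|K\|_{P^1\times P^2}.
\]
The model for our result is the following estimate, which is reproved in Remark~\ref{higher}.

\begin{theorem}[\cite{SBY}, Theorem 3]\label{top}
We have
\[
\max(\pi_1\gamma_0,\pi_2\nu_0)\le\lambda_0\le\max(\pi_1\gamma_0,\pi_2\nu_0)+r .
\]
\end{theorem}

If $\gamma_k>0$, the formula $\phi_k^1(x)=\gamma_k^{-1}\int K(x,z)\phi_k^1(z)\,dP^1(z)$ defines $\phi_k^1$ as an element of $L^2_P$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{tail}
\|\phi_k^1\|_{P^2}\le\frac{r}{\gamma_k\sqrt{\pi_1\pi_2}} .
\end{equation}

\subsection{The bounds of Gaidashev, Pihlstr\"om and Ryner}\label{sec:GPR}

Whenever the following quantities appear, it is understood that $\gamma_1>0$, so that they are defined. Put
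\begin{gather*}
\delta=\phi_0^1-\phi_0,\qquad \kappa=\|K\|_{P^1\times P^1},\qquad s=\|\phi_1^1\|_{P^2},\\
e=\langle\phi_1^1,\delta\rangle_P-\pi_2\langle\phi_1^1,\phi_0^1\rangle_{P^2},\qquad
B=\|\delta\|_P+\frac{\pi_2}{\pi_1}\|\phi_0^1\|_P+\frac1{\pi_1}\|\phi_0^1\|_{P^2},
\end{gather*}
and
\begin{align*}
D_1&=\pi_1+2|e|\pi_1\|\delta\|_P+e^2+2e^2\pi_1\|\delta\|_P+e^2\pi_1\|\delta\|_P^2,\\
D_2&=\pi_2s^2+2|e|\pi_2s\|\delta\|_P+e^2\pi_2\bigl(\|\phi_0^1\|_{P^2}+\|\delta\|_P\bigr)^2,\\
R&=\pi_2s\|\phi_1^1\|_P\|K\|_{P^2\times P}
 +2|e|\lambda_0\Bigl|\|\delta\|_P\|\phi_1^1\|_P+\langle\phi_1^1,\phi_0^1\rangle_P\Bigr|+e^2\lambda_0 .
\end{align*}
For $A\ge0$ and $c\ge0$ define
\begin{align*}
U(A)&=\pi_1^2\gamma_1\Bigl(\frac1{\pi_1}+\frac{2A}{\sqrt{\pi_1}}+A\Bigr)
 +2\pi_1^2\kappa\Bigl(\frac1{\sqrt{\pi_1}}+A\Bigr)A+\pi_1^2\kappa A^2+r,\\
L(c)&=\frac{\pi_1^2\gamma_1+c\,\pi_1\pi_2s^2-R}{D_1+D_2}.
\end{align*}
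In this notation, the main theorem of \cite{GPR}, as printed, asserts that if $\pi_1>\pi_2$ then
\begin{equation}\label{printed}
L(1)\le\lambda_1\le U(A),\qquad\text{where } A\le B^2 .
\end{equation}
This differs in three places from what is computed in its proof.
\begin{enumerate}
\item[(i)] The proof of the lower bound produces the term $\gamma_1\pi_1\pi_2s^2$, and hence $L(\gamma_1)$. The factor $\gamma_1$ is missing from the statement.
\item[(ii)] In the proof of the upper bound, the fourth of five terms is estimated by $\pi_2\nu_0$. It is then left out of the sum.
\item[(iii)] The letter $A$ replaces the norm of an auxiliary function, but $B^2$ is the bound obtained for the square of that norm. The matching constraint is $A\le B$.
\end{enumerate}
The corrected statement is therefore
\begin{equation}\label{corrected}
L(\gamma_1)\le\lambda_1\le U(A)+\pi_2\nu_0 .
\end{equation}
We will prove it for every $A\ge0$, so that (iii) plays no role.

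\subsection{Gaussian components}

By the \emph{Gaussian case} we mean $P^i=N(\mu_i,\sigma_i^2)$ on $\RR$ and $K(x,z)=\exp(-(x-z)^2/2\omega^2)$. The top eigenfunctions are then taken positive. The next result, which goes back to \cite{ZWRM}, is not needed for the main theorem.

\begin{theorem}[\cite{SBY0}, Proposition 1]
Let $Q=N(\mu,\sigma^2)$, $\beta=2\sigma^2/\omega^2$ and $h=1+\beta+\sqrt{1+2\beta}$. For the Gaussian kernel, $\tau_k=\sqrt{2/h}\,(\beta/h)^k$.
\end{theorem}

Since $2h=(1+\sqrt{1+2\beta})^2$, this can be written as
\begin{equation}\label{gauss}
\tau_k=\tau_0(1-\tau_0)^k,\qquad \tau_0=\frac{2}{1+\sqrt{1+4\sigma^2/\omega^2}} .
\end{equation}

\section{Estimates on the second eigenvalue}\label{sec:main}

We now give the analogue of Theorem~\ref{top} for $\lambda_1$. It involves no eigenfunctions and does not require $\pi_1>\pi_2$.

\begin{mthm}
For every mixture $P=\pi_1P^1+\pi_2P^2$ and kernel $K$ as above,
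\begin{equation}\label{main}
\pi_1\gamma_1\le\lambda_1\le\max(\pi_1\gamma_1,\pi_2\nu_0)+r .
\end{equation}
Consequently, for every $A\ge0$,
\begin{equation}\label{conseq}
L(\gamma_1)\le\lambda_1\le U(A)+\max(0,\pi_2\nu_0-\pi_1\gamma_1),
\end{equation}
and in particular \eqref{corrected} holds.
\end{mthm}

\begin{remark}
The approximation $\lambda_1\approx\max(\pi_1\gamma_1,\pi_2\nu_0)$, for separated components with $\pi_1\gamma_0>\pi_2\nu_0$, appears without an error bound in \cite[Section 3.4]{SBY}. The splitting of the quadratic form below, and the estimate of its cross term, are those used for Theorem~\ref{top} in \cite{SBY} and again in \cite{GPR}.
\end{remark}

\begin{remark}
The lower bound in \eqref{main} is a form of Weyl's monotonicity principle. For a bounded continuous reproducing kernel, the three operators can be transferred to the reproducing kernel space without changing their nonzero eigenvalues \cite{RBD}. There Weyl's inequalities \cite{Weyl} give $\pi_1\gamma_1\le\lambda_1\le\pi_1\gamma_1+\pi_2\nu_0$. The proof below needs neither that space nor the transfer.
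\end{remark}

\begin{proof}
\textbf{Upper bound.} In the plane $\Span(\phi_0,\phi_1)$ choose $f$ with $\|f\|_P=1$ and $\langle f,\phi_0^1\rangle_{P^1}=0$. Put $a=\sqrt{\pi_1}\|f\|_{P^1}$ and $b=\sqrt{\pi_2}\|f\|_{P^2}$, so that $a^2+b^2=1$. By \eqref{span}, then by \eqref{perp} and the Cauchy--Schwarz inequality,
\begin{align*}
\lambda_1\le\langle K_Pf,f\rangle_P
&=\pi_1^2\langle K_{P^1}f,f\rangle_{P^1}+\pi_2^2\langle K_{P^2}f,f\rangle_{P^2}\\
&\qquad+2\pi_1\pi_2\iint K(x,z)f(x)f(z)\,dP^1(x)\,dP^2(z)\\
&\le\pi_1\gamma_1a^2+\pi_2\nu_0b^2+2rab\\
&\le\max(\pi_1\gamma_1,\pi_2\nu_0)+r .
\end{align*}

\noindent\textbf{Lower bound.} In the plane $\Span(\phi_0^1,\phi_1^1)$ choose $g$ with $\|g\|_{P^1}=1$ and $\langle g,\phi_0\rangle_{P^1}=0$. Since $\pi_1P^1\le P$, we can write $\pi_1\,dP^1=w\,dP$ with $0\le w\le1$. Put $f=wg$, so that $f\,dP=\pi_1g\,dP^1$. Then $\|f\|_P^2=\pi_1\int wg^2\,dP^1\le\pi_1$ and $\langle f,\phi_0\rangle_P=0$. By \eqref{span} and \eqref{perp},
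\[
\pi_1^2\gamma_1\le\pi_1^2\langle K_{P^1}g,g\rangle_{P^1}
=\langle K_Pf,f\rangle_P\le\lambda_1\|f\|_P^2\le\pi_1\lambda_1 .
\]
This proves \eqref{main}.

\medskip
\noindent\textbf{Comparison.} Discarding non-negative terms in $U$, $D_1$ and $D_2$, and using $R\ge0$, we get
\[
U(A)\ge\pi_1\gamma_1+r,\qquad
L(\gamma_1)\le\pi_1\gamma_1\,\frac{\pi_1+\pi_2s^2}{D_1+D_2}\le\pi_1\gamma_1 .
\]
Hence \eqref{main} implies \eqref{conseq}.
\end{proof}

\begin{remark}[Other eigenvalues]\label{higher}
The same proof shows that
\begin{equation}\label{all}
\max(\pi_1\gamma_k,\pi_2\nu_k)\le\lambda_k\le\max(\pi_1\gamma_i,\pi_2\nu_j)+r,\qquad i+j=k,
\end{equation}
whenever these eigenvalues exist. For the upper bound, take $f$ in $\Span(\phi_0,\dots,\phi_k)$, orthogonal to $\phi^1_0,\dots,\phi^1_{i-1}$ in $L^2_{P^1}$ and to $\phi^2_0,\dots,\phi^2_{j-1}$ in $L^2_{P^2}$. For the lower bound, take $g$ in $\Span(\phi^1_0,\dots,\phi^1_k)$, orthogonal to $\phi_0,\dots,\phi_{k-1}$ in $L^2_{P^1}$, and then repeat with the components exchanged. Each choice imposes $k$ conditions in dimension $k+1$. The case $k=0$ is Theorem~\ref{top}. Bounds for $k\ge2$ were left open in \cite[Section 5]{GPR}.
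\end{remark}

\section{Validity of the printed bounds}\label{sec:counter}

This section is not part of the proof above. We first give conditions under which the corrections (i) and (ii) can be dropped, and then show that in general they cannot.

\subsection{Sufficient conditions}

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] If $\pi_2\nu_0\le\pi_1\gamma_1$, then $\lambda_1\le U(A)$ for every $A\ge0$.
\item[(b)] If $r\le\pi_2\nu_0\gamma_1$, then $\lambda_1\ge L(1)$.
\item[(c)] In the Gaussian case, if $\pi_1>\pi_2$ and $\pi_1\gamma_0\ge\pi_2\nu_0$, then $\lambda_1\le U(B)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Under the conditions of (a) and (b), the statement \eqref{printed} holds exactly as printed. The ordering $\pi_1\gamma_0>\pi_2\nu_0$ is a hypothesis of \cite[Corollary 2]{SBY}, which is the result used in \cite{GPR} to estimate $\|\delta\|_P$.
\end{remark}

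\begin{proof}
Part (a) is contained in \eqref{conseq}.

(b) We have $\|\phi_1^1\|_P\ge\sqrt{\pi_1}$ and $\|K\|_{P^2\times P}\ge\sqrt{\pi_2}\,\|K\|_{P^2\times P^2}\ge\sqrt{\pi_2}\,\nu_0$. By \eqref{tail} and the hypothesis,
\[
\pi_1s\le\sqrt{\pi_1\pi_2}\,\nu_0\le\|\phi_1^1\|_P\|K\|_{P^2\times P}.
\]
So $R\ge\pi_1\pi_2s^2$, and $L(1)\le\pi_1^2\gamma_1/(D_1+D_2)\le\pi_1\gamma_1\le\lambda_1$.

(c) By \eqref{gauss}, $\gamma_1=(1-\gamma_0)\gamma_0$ and $\gamma_0,\nu_0\le1$. Hence
\[
\pi_2\nu_0=(1-\gamma_0)\pi_2\nu_0+\gamma_0\pi_2\nu_0\le\pi_1\gamma_1+\pi_2\gamma_0 .
\]
Also $B\ge\pi_2/\sqrt{\pi_1}$, $\kappa\ge\gamma_0$ and $2\pi_1>1$. So \eqref{main} gives
\[
\lambda_1\le\pi_1\gamma_1+\pi_2\gamma_0+r\le\pi_1\gamma_1+2\pi_1^{3/2}\kappa B+r\le U(B).\qedhere
\]
\end{proof}

The three counterexamples that follow are Gaussian, with $\omega=1$. The norms of $K$ are calculated in the Appendix.

\subsection{The lower bound without the factor $\gamma_1$}

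Let $\pi_1=3/5$, $\mu_1=\mu_2$ and $\sigma_1^2=\sigma_2^2=156$. Then $P=P^1=P^2$, so $\delta=0$, $e=0$ and $s=\|\phi_1^1\|_P=D_1+D_2=1$. By \eqref{gauss}, $\lambda_1=\gamma_1=12/169$, and by \eqref{HS}, $\|K\|_{P^2\times P}=1/5$. Therefore
\[
L(1)=\frac9{25}\gamma_1+\frac6{25}-\frac2{25}>\frac4{25}>\lambda_1 .
\]

\subsection{The upper bound without the term $\pi_2\nu_0$}

Fix any $\pi_1>\pi_2$ and any $\sigma_2$, and let $\sigma_1\to\infty$. For each $\sigma_1$, place the means so far apart that $r\le\gamma_0\sqrt{\pi_1\pi_2}$. By \eqref{tail} and \eqref{norm}, $\|\phi_0^1\|_{P^2}\le1$ and $\|\phi_0^1\|_P\le1$. Thus $\|\delta\|_P\le2$ and $B\le5$.

By \eqref{gauss} and \eqref{HS}, the numbers $\gamma_0$, $\gamma_1$, $\kappa$ and $r$ tend to $0$, and hence so does $U(25)$. On the other hand, \eqref{main} with the components exchanged gives $\lambda_1\ge\pi_2\nu_1$, a fixed positive number. So for large $\sigma_1$ we have $\lambda_1>U(A)$ for all $0\le A\le25$. This covers both readings, $A\le B^2$ and $A\le B$.

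\subsection{The upper bound with $B^2$ in place of $B$}

The printed upper bound can fail even under the hypotheses of Corollary~\ref{cor}(c). Let $\pi_1=0.98$ and $\sigma_1=\sigma_2=0.1$, so that $\gamma_0=\nu_0>0.99$ and $\gamma_1<0.01$. Let $|\mu_1-\mu_2|\to\infty$, so that $r\to0$. Put $u_i=\phi_0^i/\sqrt{\pi_i}$. For $j\ne i$, \eqref{tail} and its counterpart for $\phi_0^2$ give $\|u_i\|_{P^j}\to0$. Hence $\|u_i\|_P\to1$ and, since $|K|\le1$,
\[
\|K_Pu_i-\pi_i\gamma_0u_i\|_P\le\pi_j\|u_i\|_{P^j}\to0 .
\]

For $i=2$, this shows that the distance from $\pi_2\gamma_0$ to the spectrum of $K_P$ tends to $0$. As $\lambda_0\ge\pi_1\gamma_0$, it follows that $\liminf\lambda_1\ge\pi_2\gamma_0>0.0198$.

For $i=1$, it shows that the part of $u_1$ orthogonal to $\phi_0$ tends to $0$, because $\pi_1\gamma_0-\lambda_1>0.95-r$ by \eqref{main}. Both functions are positive, so $\|u_1-\phi_0\|_P\to0$. Consequently
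\[
B\to1-\sqrt{\pi_1}+\pi_2/\sqrt{\pi_1}<0.031,
\]
and eventually $B^2<0.001$. Since $\gamma_1,\kappa\le1$, we have $U(A)\le\gamma_1+8A+r$ for $0\le A\le1$. Thus $\limsup U(B^2)\le0.018<\liminf\lambda_1$.

\section{Example of the main theorem}\label{sec:example}

We take the parameters of \cite[Section 4]{GPR}:
\[
\pi_1=0.98,\quad\pi_2=0.02,\quad\mu_1=-10,\quad\mu_2=15,\quad\sigma_1=\sigma_2=\omega=1 .
\]
The interval reported there for $\lambda_1$ is $(0.18,0.33)$. By \eqref{gauss} and \eqref{HS},
\[
\gamma_0=\nu_0=\frac{\sqrt5-1}{2},\qquad\gamma_1=\sqrt5-2,\qquad
r=\frac{0.14}{5^{1/4}}\exp(-62.5)<10^{-28}.
\]
Since $\pi_2\nu_0<0.013<\pi_1\gamma_1$, the main theorem gives
\[
0\le\lambda_1-0.98(\sqrt5-2)<10^{-28},
\]
so $\lambda_1\approx0.23135$. Likewise, \eqref{all} with $j=0$ places $\lambda_0$ and $\lambda_2$ within $10^{-28}$ of $\pi_1\gamma_0\approx0.60567$ and $\pi_1\gamma_2\approx0.08837$. These are eigenvalues of the operator. The values found in \cite{GPR} for a sample of $50$ points are $0.62$, $0.22$ and $0.08$.

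The conditions of Corollary~\ref{cor}(a) and (b) are satisfied here, so \eqref{printed} is true for this example.

\section{Conclusions and further work}

The estimate \eqref{main} follows from the spectral theorem and one application of the Cauchy--Schwarz inequality. It implies the corrected theorem of \cite{GPR}, and shows that the terms built from $A$, $\delta$ and $e$ can all be deleted. Together with Theorem~\ref{top}, it bounds the spectral gap:
\[
\lambda_0-\lambda_1\ge\pi_1\gamma_0-\max(\pi_1\gamma_1,\pi_2\nu_0)-r .
\]
In the Gaussian case the right-hand side is an elementary function of the parameters. We have not tried to optimize it for strongly overlapping components, where $r$ need not be small.

\section{Appendix}

\noindent\textbf{Calculating} $\bm{\|K\|_{P^i\times P^j}}$ \textbf{and} $\bm r$. If $Z$ has law $N(m,v)$, completing the square gives
\[
\mathbb E\exp(-Z^2/\omega^2)=\frac{\omega}{\sqrt{\omega^2+2v}}\exp\Bigl(-\frac{m^2}{\omega^2+2v}\Bigr).
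\]
In the Gaussian case, $x-z$ has law $N(\mu_i-\mu_j,\sigma_i^2+\sigma_j^2)$ under $P^i\times P^j$. Hence
\begin{equation}\label{HS}
\|K\|_{P^i\times P^j}^2=\frac{\omega}{\sqrt{\omega^2+2\sigma_i^2+2\sigma_j^2}}
\exp\Bigl(-\frac{(\mu_i-\mu_j)^2}{\omega^2+2\sigma_i^2+2\sigma_j^2}\Bigr).
\end{equation}
This equals $\kappa^2$ for $i=j=1$, and $r^2/(\pi_1\pi_2)$ for $i\ne j$. We use it in place of the formula for $r$ in the Appendix of \cite{GPR}, which is not invariant under a common translation of the means.

\end{document}
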